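# Deciding Causal Stability of Concentration Matrices is co-$\mathcal{NP}$-complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Verma and Pearl proved that it is $\mathcal{NP}$-complete to decide whether the zero pattern of a concentration matrix can come from a directed acyclic graph (dag). We determine what happens when the matrix itself is given, with exact rational entries. Deciding whether some dag fits the normal distribution and accounts for every zero is still $\mathcal{NP}$-complete. Deciding whether some dag represents exactly its conditional independencies is co-$\mathcal{NP}$-complete, with or without hidden variables. The main step is to show that every dependency model with no such dag contains an obstruction that can be verified by polynomially many independence tests.

## 1 INTRODUCTION

An analyst who wants to explain normally distributed data by a dag can begin with the graph of the non-zero entries of the concentration matrix. If a dag represents exactly the conditional independencies of the data, we call it a *stable explanation* (also known as a faithful dag or a perfect map). The graph must then be the moral graph of that dag. Pearl and Wermuth [13] gave necessary conditions and sufficient conditions for a graph to be moral. Verma and Pearl [21] proved that morality is $\mathcal{NP}$-complete, and Li, Korb and Allison [9] extended this to graphs of maximum degree five. Hence, unless $\mathcal{NP}$ = co-$\mathcal{NP}$, no system of short, efficiently checked refutations covers all graphs that are not moral.

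Morality, however, is only a necessary condition for a stable explanation, and it makes no use of the values of the entries. This paper asks how much of the hardness theorem survives when the values are kept.

Earlier treatments of stability involve exponentially many statements. The algorithm of [20] reads the full list of independencies. Sadeghi [15] gives conditions that ask for a preorder of the variables against which every statement must be checked. Li [8] shows that the models of dags without hidden variables cannot be axiomatized by universal Horn or disjunctive clauses. Zhang and Spirtes [22] study which failures of stability can be detected at all. Franquesa Monés, Zhang and Uhler [5] prove that confirming a single dag can take exponentially many independence tests, a bound that does not apply to algorithms that read the matrix. The hardness theorem of Chickering, Heckerman and Meek [3] concerns a different task, finding a small dag that fits.

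We show that the answer depends on what the dag has to explain.

1. If the dag must fit the distribution and account for the zeros of the matrix, the problem is $\mathcal{NP}$-complete, even when the graph is known to be moral (Theorem 6.3).
2. If the dag must be a stable explanation, the problem is co-$\mathcal{NP}$-complete (Theorem 6.1). The same holds when the dag may contain any number of hidden variables. Hardness persists for chordal graphs of treewidth two. It also persists for complete graphs when every non-zero partial correlation is at least inverse polynomial in magnitude.

So, unless $\mathcal{NP}$ = co-$\mathcal{NP}$, the $\mathcal{NP}$-hardness in [21] cannot be extended to the question that motivated it. For matrices, the absence of a stable explanation always has a short proof, while its presence in general does not. All reductions here are polynomial-time many-one reductions.

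Most of the work goes into the short proofs. Section 3 describes three obstructions to stability, and Section 4 shows that, apart from violations of four local rules, there are no others. These two sections apply to arbitrary dependency models.

## 2 PRELIMINARIES

Let $V$ be a set of $n$ observed variables. We write $R-v$ for $R\setminus\{v\}$.

**2.1 Definition.** A *dependency model* $M$ is a set of statements $I\perp J\mid S$, where $I,J,S\subseteq V$ are disjoint and $I,J$ are non-empty.

- The *span* of a statement is $I\cup J\cup S$. A statement of $M$ is *inextensible* if adding any vertex outside its span to $I$, or to $J$, gives a statement not in $M$.
- If $x\perp y\mid S$, then $S$ is a *separator* of $x$ and $y$. It is *minimal* if no $S-s$ with $s\in S$ is a separator. A pair with no separator is *inseparable*.
- For $R\subseteq V$, the graph $G_R$ on $R$ joins $x$ and $y$ unless $x\perp y\mid R\setminus\{x,y\}$.
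- A vertex of a graph is *extreme* if its neighbors are pairwise adjacent. □

Every statement can be enlarged to an inextensible one with the same $S$. An inseparable pair is adjacent in every $G_R$ that contains it.

**2.2 Definition.** Let $D$ be a finite dag whose vertices include $V$. Its other vertices are *hidden*. A *family* is a vertex together with its parents, and the *moral graph* is the union of the complete graphs on the families. Let $An(R)$ consist of $R$ and its ancestors, and let $D^R$ be the moral graph of the subdag on $An(R)$. The model $M(D)$ consists of the statements $I\perp J\mid S$ over $V$ for which $S$ separates $I$ from $J$ in $D^{I\cup J\cup S}$. □

This criterion is equivalent to d-separation [7]. For a dag on $V$, the following conditions on a density are equivalent [7]: it satisfies $M(D)$; it factorizes over the families of $D$; and, in a topological order, each vertex is independent of its other predecessors given its parents.

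A positive definite matrix $K$ defines the model $M(K)$ of the normal distribution with covariance $K^{-1}$. If $K$ is rational, each statement can be tested in polynomial time by Gaussian elimination. The graph $G_R$ is the pattern of $K^R$, the concentration matrix of the margin on $R$, and

$$K^{R-v}_{xy}=K^R_{xy}-K^R_{xv}K^R_{vy}/K^R_{vv}.\tag{1}$$

**2.3 Problem.** *Given a rational positive definite matrix $K$, decide whether there is a dag $D$ of the following kind.*

- Matrix morality: *$D$ has vertex set $V$, its moral graph is $G_V$, and $M(D)\subseteq M(K)$.*
- Stability: *$D$ has vertex set $V$ and $M(D)=M(K)$.*
- Latent stability: *$D$ may have hidden vertices and $M(D)=M(K)$.* □

In the last problem only the independencies among the observed variables have to match.

**2.4 Definition.** A model is *regular* if it obeys the following rules, where $x,y,v$ are distinct.

- (R0) $I\perp J\mid S$ iff $j\perp i\mid S$ for all $i\in I$ and $j\in J$.
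- (R1) If $v$ is not a common neighbor of $x$ and $y$ in $G_R$, then $xy\in G_{R-v}$ iff $xy\in G_R$.
- (R2) If $v$ is a common neighbor of $x$ and $y$ in $G_R$ and $xy\notin G_R$, then $xy\in G_{R-v}$.
- (R3) If $x\perp y\mid S$ and $x\perp v\mid S$, then $x\perp y\mid S\cup\{v\}$. □

These rules are a form of the gaussoid axioms [10]. Every $M(K)$ is regular: (R0) is standard, (R1) and (R2) follow from (1), and (R3) follows from the same formula for conditional covariances. Every $M(D)$ is regular, since every dag is a stable explanation of some non-singular normal distribution on all its vertices [17].

**2.5 Lemma.** *In a regular model:*

*(a) If $v$ is extreme in $G_R$, then $G_{R-v}\subseteq G_R$.*

*(b) If $S\subseteq R$ separates $x$ from $y$ in $G_R$, then $x\perp y\mid S$.*

*(c) If $I\perp J\mid S$, then $G_{I\cup J\cup S}$ has no edge between $I$ and $J$.*

**Proof:** By (R1), any new edge in $G_{R-v}$ joins two neighbors of $v$. This gives (a). It also shows that separation survives the removal of each vertex outside $S\cup\{x,y\}$, which gives (b). For (c), use (R0) and (R3) to move the other members of $I$ and $J$ into $S$ one at a time. □

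## 3 NECESSARY CONDITIONS FOR STABILITY

Call $A\subseteq V$ *ancestral* in $D$ if $An(A)\cap V=A$. We begin with three familiar ways of reading ancestry from independencies; compare [4, 19].

**3.1 Lemma.** *Let $M=M(D)$.*

*(a) If $v\in R$ has no proper descendant in $R$, then $v$ is extreme in $G_R$.*

*(b) Every minimal separator of $x$ and $y$ lies in $An(\{x,y\})$.*

*(c) The span of an inextensible statement is ancestral.*

**Proof:** Two vertices are adjacent in $G_R$ iff $D^R$ has a path between them with no interior vertex in $R$.

(a) The vertex $v$ has no child in $An(R)$. Its neighbors in $D^R$ are therefore its parents, and these form a clique. Two paths that end at $v$ can thus be joined without using $v$.

(b) Suppose that a minimal separator $S$ has members outside $An(\{x,y\})$. Let $s$ be the last of them in a topological order, and put $R=S\cup\{x,y\}$. Then $s$ has no proper descendant in $R$. By (a) and Lemma 2.5(a), $xy\notin G_{R-s}$, contrary to minimality.

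(c) Let $A$ be the span of $I\perp J\mid S$, and let $z\in V\setminus A$ be an ancestor of $A$. Then $D^{A\cup\{z\}}=D^A$. After $S$ is deleted from this graph, the component of $z$ misses $I$ or misses $J$. So the statement can be extended by $z$. □

The next definition names sets that are ancestral in every explanation. It refers only to $M$. Clause (iii) is a version of Meek's first orientation rule [11].

**3.2 Definition.** The *closed* sets of $M$ form the smallest collection with the following properties.

1. The span of every inextensible statement is closed.
2. A set $A\subseteq V$ is closed if each pair $c\in A$, $w\in V\setminus A$ satisfies at least one of these clauses:
   - (i) $c$ and $w$ are separable.
   - (ii) Some closed set contains $c$ but not $w$.
   - (iii) For some $u$, the vertex $c$ lies in a minimal separator of $u$ and $w$, and some closed set contains $u$ but not $c$.

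Write $u\preceq w$ if every closed set that contains $w$ contains $u$. The equivalence classes of this preorder are called *blocks*. □

By clause (ii), the closed sets are exactly the down-sets of $\preceq$. In particular, unions and intersections of closed sets are closed.

**3.3 Lemma.** *Every closed set of $M(D)$ is ancestral in $D$.*

**Proof:** We use induction on the derivation. Lemma 3.1(c) handles rule 1. Suppose that $A$ is obtained by rule 2 and is not ancestral. Then some directed path leads from a vertex $w\in V\setminus A$ to a vertex $c\in A$ and has only hidden vertices in its interior. This path makes $c$ and $w$ inseparable, so (i) fails. Clause (ii) fails by induction. Under (iii), Lemma 3.1(b) makes $c$ an ancestor of $u$ or of $w$. The first is excluded by induction and the second by acyclicity. □

**3.4 Definition.** We define three kinds of obstruction.

A *knot* is a non-empty set $X\subseteq V$ such that, for every $v\in X$, there is a set $R\ni v$ with two properties: $v$ is not extreme in $G_R$, and some closed set contains $R\setminus X$ but not $v$.

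A *chain* is a sequence of non-empty sets $X_i\subseteq A_i$, $0\le i\le k$, such that:

1. Every $A_i$ and every $A_i\setminus X_i$ is closed.
2. For $1\le i\le k$, we have $X_{i-1}\cap A_i=X_i\cap A_{i-1}=\emptyset$, and all of $X_{i-1}$ is adjacent to all of $X_i$ in $G_{A_{i-1}\cup A_i}$.
3. $X_0$ and $X_k$ are disjoint, and no edge joins them in $G_{A_0\cup\dots\cup A_k}$.

A *bridge* consists of closed sets $A,A'$ and vertices $x\in A\setminus A'$, $y\in A'\setminus A$ for which $x\perp y\mid A\cap A'$ fails. □

If $G_V$ has no extreme vertex, then $V$ is a knot. Thus knots generalize the requirement of an exterior clique in [13] and [21, Proposition 4.2].

**3.5 Proposition.** *$M(D)$ has no knot and no chain. If $D$ has no hidden vertices, then $M(D)$ has no bridge.*

**Proof:** Fix a topological order of $D$.

Let $v$ be the last vertex of a knot $X$, and let $R$ be its associated set. By Lemma 3.1(a), $v$ has a proper descendant in $R$, which must lie outside $X$. By Lemma 3.3, every closed set containing $R\setminus X$ then contains $v$, a contradiction.

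Given a chain, let $t_i$ be the last vertex of $X_i$. Put $R=A_{i-1}\cup A_i$. The sets $A_{i-1}$ and $A_i\setminus X_i$ are ancestral and omit $t_i$, so $t_i$ has no proper descendant in $R$. The same holds for $t_{i-1}$. Hence each of these two vertices is adjacent in $D^R$ only to its own parents, and neither is a parent of the other. They are adjacent in $G_R$, and $R$ is ancestral. So $D^R$ contains a path of hidden vertices from a parent of $t_{i-1}$ to a parent of $t_i$.

All these paths lie in $D^A$, where $A=A_0\cup\dots\cup A_k$. In $D^A$ the parents of each $t_i$ form a clique. The paths therefore combine into a walk from $t_0$ to $t_k$ with hidden interior. Thus $t_0t_k\in G_A$, contrary to condition 3.

Finally, suppose that $D$ has no hidden vertices and that $A,A'$ are closed. The family of each vertex of $A\cup A'$ lies within $A$ or within $A'$. So $A\cap A'$ separates $A\setminus A'$ from $A'\setminus A$ in $D^{A\cup A'}$ and in all its subgraphs. This excludes a bridge. □

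## 4 SUFFICIENT CONDITIONS FOR STABILITY

We first build a dag from a suitable partial order. We then show that such an order exists when there is no obstruction. For a partial order $\le$, write $\downarrow R$ for the down-set generated by $R$.

**4.1 Definition.** A partial order on $V$ is *admissible* for $M$ if:

- (O1) The span of every inextensible statement is a down-set.
- (O2) For every $R$, each maximal element of $R$ is extreme in $G_R$.
- (O3) If $x=v_0,v_1,\dots,v_k=y$, with $k\ge1$, are distinct vertices of $\downarrow\{x,y\}$, and each consecutive pair is incomparable and inseparable, then $x$ and $y$ are inseparable. □

Conditions (O1) and (O2) are variants of Sadeghi's ordered upward and downward stability [15]. Example 4.6 shows that (O1) and (O2) alone are not enough.

An order determines a mixed graph $H$ whose edges are the inseparable pairs. We draw $x\to y$ if $x<y$, and $x\leftrightarrow y$ if the pair is incomparable. A *district* of a down-set $A$ is a connected component of $A$ under the edges $\leftrightarrow$. Let $\Gamma_A$ be the graph on $A$ obtained by making each district, together with its parents, a clique. These constructions come from the theory of ancestral graphs [2, 14], where (O3) corresponds to maximality.

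We need two properties of $\Gamma_A$. First, a vertex with no child in $A$ belongs to only one of the defining cliques, so it is extreme. Second, the ends of any edge of $\Gamma_A$ are joined within $A$ by a *collider path*, that is, a path of $H$ on which every interior vertex receives two arrowheads.

**4.2 Lemma.** *Let $M$ be regular and let $\le$ satisfy (O1) and (O2).*

*(a) If $A'\subseteq A$ are down-sets, then $G_{A'}\subseteq G_A$.*

*(b) $x\perp y\mid S$ iff $S$ separates $x$ from $y$ in $G_A$, where $A=\ \downarrow(S\cup\{x,y\})$.*

*(c) $x$ and $y$ are inseparable iff they are adjacent in $G_{\downarrow\{x,y\}}$.*

*(d) If (O3) also holds, then $G_A=\Gamma_A$ for every down-set $A$.*

**Proof:** (a) Pass from $A$ to $A'$ by deleting maximal elements, and apply (O2) and Lemma 2.5(a).

(b) One direction is Lemma 2.5(b). For the other, enlarge $x\perp y\mid S$ to an inextensible statement $I\perp J\mid S$. Its span contains $A$ by (O1). Apply Lemma 2.5(c) to $(I\cap A)\perp(J\cap A)\mid S$.

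(c) This follows from (a) and (b).

(d) We first show, for all down-sets $A$, that the ends of a collider path $x=v_0,\dots,v_k=y$ in $A$ are adjacent in $G_A$. We use induction on $k$; the case $k=1$ is immediate. By (a), we may assume that $A=\ \downarrow\{v_0,\dots,v_k\}$. By induction, each interior vertex is adjacent to both $x$ and $y$ in $G_A$. If one of them is maximal in $A$, then (O2) gives $xy\in G_A$.

Otherwise $A=\ \downarrow\{x,y\}$. The arrowheads at $v_1$ and $v_{k-1}$ mean that $v_1\not<x$ and $v_{k-1}\not<y$. Hence $v_1<y$ and $v_{k-1}<x$. If $x<v_1$, then $v_{k-1}<x<v_1<y$, a contradiction. So the first edge is $\leftrightarrow$, and by symmetry so is the last. Now (O3) shows that $x$ and $y$ are inseparable. This proves $\Gamma_A\subseteq G_A$.

For the reverse inclusion we use induction on $|A|$. Let $xy\in G_A$. If $A$ has no maximal element outside $\{x,y\}$, then $xy$ is an edge of $H$ by (c). Otherwise choose a maximal element $v\notin\{x,y\}$. If $xy\in G_{A-v}$, induction applies. So assume $xy\notin G_{A-v}$. Then $xv,yv\in G_A$ by (R1). Also

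$$xv\in G_{A-y}\quad\text{and}\quad yv\in G_{A-x},\tag{2}$$

since otherwise (R3), with $S=A\setminus\{x,y,v\}$, would give $xy\notin G_A$. As $v$ is extreme in $\Gamma_A$, it suffices to show that $xv,yv\in\Gamma_A$. We treat the edges $xy$ of $G_A$ in three rounds.

1. If $x$ and $y$ are both maximal, then $A-x$ and $A-y$ are down-sets. Use (2) and induction.
2. If only one end, say $y$, is maximal, use (2) and induction for $xv$, and round 1 for $yv$.
3. If neither end is maximal, use round 2 for both $xv$ and $yv$. □

**4.3 Proposition.** *Let $M$ be regular and have an admissible order. Form $D$ from $H$ by replacing each edge $x\leftrightarrow y$ with a new hidden parent of $x$ and $y$. Then $M=M(D)$.*

**Proof:** We first thin the order. Suppose that $w$ covers $u$ and that $u,w$ are separable. Delete the single relation $u<w$. The result is a partial order with the same graph $H$, and it inherits (O1) and (O3).

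To check (O2), we need only consider a set $R\ni u$ in which $w$ was the only element above $u$. Let $A=\ \downarrow R$ in the old order. Since $w$ covers $u$, it is also the only element of $A$ above $u$. So $u$ has no child in $A$, and it is extreme in $\Gamma_A=G_A$.

Suppose that $u$ has non-adjacent neighbors $x,y$ in $G_R$. By Lemma 4.2(b), the set $S=R\setminus\{x,y\}$ separates them in $G_A$. Since $u$ is extreme there, $S-u$ separates them too. Lemma 2.5(b) gives $xy\notin G_{R-u}$, which contradicts (R2). Thus the new order is admissible.

Repeat this step until every covering pair is an arrow of $H$. The order is then the ancestor relation of $D$ on $V$.

Given $x,y,S$, put $A=\ \downarrow(S\cup\{x,y\})$. The graph $D^{S\cup\{x,y\}}=D^A$ is the union of the cliques on the families of the vertices in $A$. Two such families share a hidden vertex exactly when their children are joined by $\leftrightarrow$. So two vertices of $A$ are adjacent in $\Gamma_A$ iff $D^A$ has a path between them with no observed interior vertex. Hence $S$ separates $x$ from $y$ in $D^A$ iff it does so in $\Gamma_A$. By Lemma 4.2(b,d), this holds iff $x\perp y\mid S$. Rule (R0) extends the equality to all statements. □

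To obtain (O3), we need the following property of blocks.

**4.4 Lemma.** *Let $M$ be regular, and let $B,B'$ be blocks that are incomparable under $\preceq$. Then either all pairs in $B\times B'$ are inseparable, or none is.*

**Proof:** Fix $u\in B'$, and let $N$ be the set of vertices of $B$ that are inseparable from $u$. Let $A$ be the union of $N$ and all blocks strictly below $B$. We show that $A$ is closed.

Take $c\in A$ and $w\notin A$. If $w\not\preceq c$, clause (ii) applies. Otherwise $c\in N$ and $w\in B\setminus N$. By clause (i), we may assume that $c$ and $w$ are inseparable.

Choose a minimal separator $S$ of $u$ and $w$, and enlarge $u\perp w\mid S$ to an inextensible statement $I\perp J\mid S$. Its span is closed and contains $w$, so it contains $c$. Since $c$ is inseparable from both $u$ and $w$, it lies in neither $J$ nor $I$. Thus $c\in S$. As $c\not\preceq u$, clause (iii) applies.

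A closed set cannot split a block, so $N=\emptyset$ or $N=B$. The same argument with $B$ and $B'$ exchanged completes the proof. □

**4.5 Theorem.** *Let $M$ be any dependency model on $V$.*

*(a) $M=M(D)$ for a dag without hidden vertices iff $M$ is regular and has no knot and no bridge.*

*(b) $M=M(D)$ for a dag that may have hidden vertices iff $M$ is regular and has no knot and no chain with $k<n$.*

**Proof:** Necessity follows from Section 2 and Proposition 3.5. For sufficiency, assume that $M$ is regular and has no knot.

Start with $X=V$. Since $X$ is not a knot, it contains a vertex $v$ with the following property: whenever $v$ is not extreme in $G_R$, some $w\in R\setminus X$ satisfies $v\preceq w$. Remove $v$ from $X$, and repeat until $X$ is empty.

Put $u<w$ if the block of $u$ is strictly below that of $w$, or if they share a block and $u$ was removed after $w$. This is a partial order with the same incomparable pairs as $\preceq$. Every closed set is a down-set, so (O1) holds. If $v$ is not extreme in $G_R$, the choice of $v$ provides $w\in R$ with $v<w$. So (O2) holds.

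(a) Let $x,y$ be incomparable, and let $A,A'$ be the smallest closed sets that contain $x$ and $y$ respectively. As there is no bridge, $x\perp y\mid A\cap A'$. Thus (O3) is vacuous and $H$ has no edge $\leftrightarrow$. Proposition 4.3 gives a dag without hidden vertices.

(b) Suppose that $x=v_0,\dots,v_k=y$ violates (O3). Then $k<n$, and $x,y$ are separable. They are also incomparable: if, say, $x<y$, then $v_{k-1}\in\ \downarrow\{y\}$ would be comparable with $y$.

Let $X_i$ be the block of $v_i$, and let $A_i$ be the smallest closed set containing it. Condition 1 for a chain holds because these are down-sets of $\preceq$. Condition 2 follows from incomparability and Lemma 4.4.

For condition 3, note that $A=A_0\cup\dots\cup A_k$ equals $A_0\cup A_k$. Any $x'\in X_0$ and $y'\in X_k$ are separable, by Lemma 4.4. Enlarge a statement that separates them to an inextensible one, with span $A^*$. This set is closed, so it contains $A$. Lemma 2.5(c) gives $x'y'\notin G_{A^*}$, and Lemma 4.2(a) gives $x'y'\notin G_A$.

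We have found a chain with $k<n$, contrary to assumption. So (O3) holds, and Proposition 4.3 applies. □

**4.6 Example.** Chains cannot be omitted from the theorem. Let $V=\{a,b,p,q,x,y\}$. Let $D_0$ have arrows $a\to p\to y$ and $b\to q\to x$, and a separate hidden parent for each of the pairs $xp$, $pq$, $qy$, $yx$. Form the model $M$ by adding $x\perp y\mid\{a,b,p,q\}$ and its mirror image to $M(D_0)$.

In $M(D_0)$, the graphs $G_V$, $G_{V-x}$ and $G_{V-y}$ are complete, and $x,y$ are inseparable. The addition only deletes $xy$ from $G_V$, so $M$ is regular. The three conclusions of Lemma 3.1 still hold for $M$ and $D_0$, and the ends of the four arrows above remain inseparable. Hence the ancestor order of $D_0$ satisfies (O1) and (O2), and the proofs of 3.3 and 3.5 show that $M$ has no knot.

The statements $a\perp\{b,q,x\}\mid\emptyset$ and $b\perp\{a,p,y\}\mid\emptyset$ are inextensible. So $A_0=\{a,b,q,x\}$, $A_3=\{a,b,p,y\}$ and their intersection are closed. Since $\{q\}$ is a minimal separator of $b$ and $x$, rule 2 shows that $A_2=\{a,b,q\}$ is closed. By symmetry, so is $A_1=\{a,b,p\}$. With these sets, $\{x\},\{p\},\{q\},\{y\}$ form a chain. Thus $M$ has no stable explanation, even with hidden variables. □

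## 5 AN ELIMINATION PROCEDURE

The elimination procedure of [13] must guess which marked edges to remove, and the reduction in [21] exploits this. When the matrix is known, formula (1) can make the choice. Recursive elimination of this kind is used in [12, 18]. We record what it achieves for Problem 2.3.

**5.1 Proposition.** *Starting from $R=V$, repeat the following steps while $R$ is non-empty.*

*1. Choose any extreme vertex $v$ of $G_R$. Reject if there is none.*

*2. Make the neighbors of $v$ in $G_R$ its parents, and replace $R$ by $R-v$.*

*This polynomial procedure never rejects a matrix that has a stable explanation, with or without hidden variables. Whenever it does not reject, it outputs a solution of matrix morality.*

**Proof:** If there is a stable explanation, Lemma 3.1(a) supplies an extreme vertex at every step. Now suppose that the procedure finishes. By Lemma 2.5(a), all families are cliques of $G_V$. By (R1), an edge can disappear only when it lies in the family just formed. So the moral graph is $G_V$. By Lemma 2.5(b), each $v$ is independent of the rest of $R$ given its parents. □

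Thus a polynomially decidable set contains all positive instances of the two stability problems and only positive instances of matrix morality. We show next that all three problems are nevertheless hard.

## 6 COMPLEXITY ANALYSIS

**6.1 Theorem.** *Stability and latent stability are co-$\mathcal{NP}$-complete. Both remain co-$\mathcal{NP}$-hard under either of the following restrictions.*

*(a) $G_V$ is complete, the entries of $K$ have $O(\log n)$ bits, and every non-zero partial correlation has magnitude at least $2^{-13}n^{-4}$.*

*(b) $G_V$ is a chordal graph of treewidth two, and $K$ has integer entries written in binary.*

**Proof:** The proof has five parts. The first establishes membership in co-$\mathcal{NP}$. The second constructs the matrices for (a), the third finds all their independencies, and the fourth completes that reduction. The fifth proves (b).

### 6.1.1 Short Refutations

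By Theorem 4.5, a negative instance has a knot, a bridge, or a chain with $k<n$, as appropriate to the problem. Each obstruction mentions $O(n)$ sets. Apart from the claims that certain sets are closed, it can be checked by polynomially many independence tests.

To certify those claims, derive all closed sets one at a time. Say that a set *splits* the ordered pair $(c,w)$ if it contains $c$ but not $w$. Keep a set only if it splits a pair that no earlier set splits. At most $n(n-1)$ sets are kept. Rule 2 refers to earlier sets only through the pairs they split, so the kept sets still form a derivation. Any other closed set follows from them by one more use of rule 2, with clause (ii).

A use of rule 1 is certified by the statement, which is checked together with its at most $2n$ extensions. A use of rule 2 is certified, for each pair, by the separator, vertex or earlier set that the chosen clause requires. Checking that a separator is minimal takes at most $n$ tests. The verifier never has to confirm that a pair is inseparable, or that all closed sets have been found.

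The certificate therefore has polynomial length and needs polynomially many tests. For a matrix, each test takes polynomial time. The same certificates serve for an arbitrary dependency model, if we also allow a violated instance of (R0)–(R3).

### 6.1.2 Construction

We reduce from the complement of INDEPENDENT SET. Let $F$ be a graph on $Z$, and let $1\le k\le|Z|$. By adding a disjoint edge and increasing $k$ by one, we may assume that $F$ has either no independent set of size $k$ or at least two.

Put $V=Z\cup\{x,y\}$ and

$$\delta=\frac1{16n},\qquad \varepsilon=\frac1{16n^2},\qquad \eta=\frac{\delta}{1+\delta k}.$$

Let $K=\mathrm{Id}+E$, where $E$ is the symmetric matrix with the following entries.

1. $E_{ij}=\delta+\varepsilon$ if $ij$ is an edge of $F$.
2. $E_{xy}=\delta-\eta$.
3. All other entries, including the diagonal ones, equal $\delta$.

The entries of $E$ lie in $(0,2\delta]$, and its row sums are at most $1/8$. So $K$ is positive definite and $G_V$ is complete. The entries have $O(\log n)$ bits.

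### 6.1.3 Constraints

Given $i,j,S$, put $T=V\setminus(S\cup\{i,j\})$. Then $i\perp j\mid S$ iff

$$\kappa=K_{ij}-K_{iT}K_{TT}^{-1}K_{Tj}$$

is zero. Since $\|K_{TT}^{-1}\|_\infty\le 8/7$, the subtracted term has magnitude at most $\frac18\cdot\frac87\cdot2\delta$. Hence $\kappa\ge5\delta/7$ for every pair other than $\{x,y\}$.

For the pair $\{x,y\}$, let $W$ be the adjacency matrix of the subgraph of $F$ on $T$. Put $s=\mathbf 1^{\top}(\mathrm{Id}+\varepsilon W)^{-1}\mathbf 1$, with $s=0$ if $T$ is empty. We have $K_{TT}=\mathrm{Id}+\varepsilon W+\delta\mathbf 1\mathbf 1^{\top}$, so the Sherman–Morrison formula gives

$$\kappa=\delta-\eta-\frac{\delta^2s}{1+\delta s}=\frac{\delta^2(k-s)}{(1+\delta s)(1+\delta k)}.$$

If $T$ is independent in $F$, then $s=|T|$. Otherwise put $w_r=\mathbf 1^{\top}W^r\mathbf 1$. Then $2\le w_1\le n^2$ and $w_{r+1}\le nw_r$. Each term of the alternating series

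$$|T|-s=\varepsilon w_1-\varepsilon^2w_2+\cdots$$

is at most half the previous one in magnitude. So $\varepsilon\le|T|-s\le1/16$.

Thus $\kappa=0$ iff $T$ is an independent set of size $k$, and in all other cases $|k-s|\ge\varepsilon$. The quantities $1+\delta s$ and $1+\delta k$, and the diagonal entries of every $K^R$, are at most $17/16$. Every non-zero partial correlation therefore has magnitude at least $(16/17)^3\delta^2\varepsilon\ge2^{-13}n^{-4}$.

### 6.1.4 Stability is Equivalent to the Absence of an Independent Set

If $F$ has no independent set of size $k$, then $M(K)$ is empty. Any complete dag on $V$ is a stable explanation.

Otherwise let $T\ne T'$ be two such sets, and choose $z\in T\setminus T'$. Suppose that $M(K)=M(D)$, where $D$ may have hidden vertices. All separators of $x$ and $y$ have the same size, so $Z\setminus T'$ is minimal. By Lemma 3.1(b), $z$ is an ancestor of $x$ or $y$.

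On the other hand, $x\perp y\mid Z\setminus T$ is inextensible, because all other pairs are inseparable. By Lemma 3.1(c), $V\setminus T$ is ancestral. It contains $x$ and $y$ but not $z$, a contradiction. This proves (a) for both problems.

### 6.1.5 Treewidth Two

We reduce from the complement of SUBSET SUM, with positive integer weights $a_z$, $z\in Z$, and a positive target $t$. First add two items of weight $t+1$. Put $B=t+\sum_z a_z$, and define a symmetric matrix on $Z\cup\{x,y\}$ by

$$K_{xx}=K_{yy}=4B^2,\quad K_{xy}=t,\quad K_{xz}=a_z,\quad K_{yz}=K_{zz}=1,$$

with all other entries zero. Its graph consists of triangles that share the edge $xy$.

Eliminating a set $T\subseteq Z$ changes only the entries among $x$ and $y$. The diagonal entries become $L_x,L_y\ge3B^2$. The off-diagonal entry becomes $t'=t-\sum_{z\in T}a_z$, and $|t'|\le B$. Taking $T=Z$ shows that $K$ is positive definite. For distinct $z,z'\notin T$, further elimination gives these entries.

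1. Eliminating $y$ gives $a_z-t'/L_y$ at $xz$, and $-1/L_y$ at $zz'$.
2. Eliminating $x$ gives $1-t'a_z/L_x$ at $yz$, and $-a_za_{z'}/L_x$ at $zz'$.
3. Eliminating both gives $-\bigl(a_za_{z'}L_y+L_x-t'(a_z+a_{z'})\bigr)/(L_xL_y-t'^2)$ at $zz'$.

None of these is zero. So the only independencies between two variables are $z\perp z'\mid S$ with $x,y\in S$, and $x\perp y\mid Z\setminus T$ with $T$ of weight $t$.

If no subset has weight $t$, the dag with $x\to y$ and $x\to z\leftarrow y$ for all $z$ is a stable explanation. If $T$ has weight $t$, it omits the two added items. Then $G_{V\setminus T}$ is a complete bipartite graph with at least two vertices on each side. It has no extreme vertex, so Lemma 3.1(a) excludes every stable explanation. □

Treewidth two cannot be lowered. If $G_V$ is a forest, the independencies of the normal distribution are exactly its separations [1], and directing each tree away from a root gives a stable explanation.

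**6.2 Example.** Apply the last construction with $t=3$. The weights $(1,1,4,4)$ give a matrix with a stable explanation. The weights $(1,2,4,4)$ give a matrix with the same chordal graph and the same signs. Here the margin that omits the first two items has a chordless 4-cycle as its graph, and these four vertices form a knot. □

**6.3 Theorem.** *Matrix morality is $\mathcal{NP}$-complete, even when $G_V$ is moral and $K$ has integer entries of magnitude $O(n)$.*

**Proof:** The problem is in $\mathcal{NP}$: guess the dag, compute its moral graph, and test one independence for each vertex.

We reduce from CHORDAL SANDWICH, which is $\mathcal{NP}$-complete [6]. Given graphs $F_0\subseteq F_1$ on a set $Z$ of $m$ vertices, it asks for a chordal graph $F$ with $F_0\subseteq F\subseteq F_1$. We give the construction and then prove the two implications.

### 6.3.1 Construction

Let the variables in $Z$ have concentration matrix $K_0$, with $m$ on the diagonal, $-1$ on the edges of $F_0$, and $0$ elsewhere. For each edge $ab$ of $F_1$, taken in one direction, add a variable $s_{ab}$ equal to $a-b$ plus independent standard normal noise. Let $K$ be the joint concentration matrix.

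Each new variable adds $(s_{ab}-a+b)^2$ to the quadratic form. Hence $K_{ab}\in\{-1,-2\}$ on the edges of $F_1$, and $G_V$ is $F_1$ with a triangle $a,b,s_{ab}$ on every edge. This is the moral graph of the dag with arrows $a\to s_{ab}\leftarrow b$.

### 6.3.2 A Sandwich Implies Matrix Morality

Let $F$ be a chordal sandwich. Starting from $R=Z$, remove vertices in a perfect elimination order of $F$. By (R1), $G_R\subseteq F$ at every step. Give each vertex its remaining neighbors in $F$ as parents. By Lemma 2.5(b), the margin on $Z$ factorizes over this dag, whose moral graph is $F$. Now add the arrows $a\to s_{ab}\leftarrow b$. The whole density factorizes over the resulting dag, and its moral graph is $G_V$.

### 6.3.3 Matrix Morality Implies a Sandwich

Suppose that the density factorizes over a dag whose families are cliques of $G_V$, and fix a topological order. We integrate out the variables $s=s_{ab}$ one at a time, as in Shachter's node removal [16]. Every factor that involves $s$ has its arguments in $\{s,a,b\}$. The integral of the product of these factors takes one of three forms.

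1. If $s$ has no child, it is $1$.
2. If $s$ has one child, say $a$, it is a conditional density of $a$. It depends on $b$ only if $b$ precedes $a$.
3. If both $a$ and $b$ are children, it is a joint density of $a$ and $b$, which we factor in the fixed order.

Each new family lies in $\{a,b\}$. So the margin on $Z$ factorizes over a dag whose arrows are edges of $F_1$.

Let $z_1,\dots,z_m$ be the order on $Z$, and put $R_j=\{z_1,\dots,z_j\}$. By Lemma 2.5(c), every neighbor of $z_j$ in $G_{R_j}$ is a parent of $z_j$.

The off-diagonal entries of $K_0$ are non-positive. Formula (1) preserves this property, and no cancellation can occur. Hence $G_{R_{j-1}}$ is obtained from $G_{R_j}$ by making the neighbors of $z_j$ a clique and deleting $z_j$.

Let $F$ be the union of the graphs $G_{R_j}$. It contains $G_Z=F_0$. The earlier neighbors of $z_j$ in $F$ are exactly its neighbors in $G_{R_j}$. They form a clique of $F$, so $F$ is chordal. They are parents of $z_j$, so $F\subseteq F_1$. □
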